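# THE DEPTH AND THE COST OF CUTS FOR CONVEX QUADRATIC MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Cutting plane methods for maximizing a convex function over a polytope go back to Tuy [15]. Let $\phi_{max}$ be the best value known and let $\varepsilon>0$ be a tolerance. Tuy's cut at a vertex passes through the points where the extended edges reach the level $\phi_{max}+\varepsilon$. For a positive definite quadratic objective, Konno [8, Theorem 3.6] proved that a procedure based on bilinear programming either finds a feasible point of value at least $\phi_{max}+\varepsilon$ or gives a strictly deeper cut (see also Balas and Burdet [1]). Porembski [11], [12] later deepened cuts by modifying the cone at the vertex. Qu, Zeng and Lou [14] showed that the doubly nonnegative (DNN) relaxation gives cuts at least as deep as Konno's, and Qu, Sun and Xu [13] extended that approach to indefinite objectives.

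In this paper, we will determine how much depth can be guaranteed and at what cost. For every integer $k\ge1$ and every positive semi-definite objective, at most $\binom{\ell+k}{k}$ linear programs at a locally maximum vertex in dimension $\ell$ either improve on $\phi_{max}$ or prove that the cut through the level

$$\phi_{max}+(k+1)\varepsilon$$

is valid for the original tolerance $\varepsilon$ (Theorem 3.3). The case $k=1$ is Konno's test. We will show that in the worst case neither Konno's iterative improvement nor the DNN test attains any multiplier greater than 2 (Theorem 3.5). Thus $k=2$ already gives a stronger guarantee than both. For a nonnegative objective and a fixed relative tolerance, one can in polynomial time either improve the incumbent or deepen Tuy's cut by any fixed factor on every edge. Theorem 4.1 retains Konno's two alternatives and replaces "strictly deeper" by an explicit gain.

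We will also prove that the cost is nearly optimal for any method with this guarantee. The exponent must grow with $k$ unless FPT = W[1]. It cannot be lowered to $O(k^{1-\delta})$ for any $\delta>0$ unless 3-SAT on $N$ variables can be solved in time $O(2^{N^{1-\delta'}})$ for some $\delta'>0$ (Theorem 4.4).

We will first replace the bilinear program of [8] by an equivalent multilinear one, then derive the cut, and finally study its complexity. The use of averages of $k$ vertices of a simplex, with an error of order $1/k$, is a known idea. It underlies the grid approximations of Bomze and de Klerk [4] (see also [6]) and Maurey's sampling lemma. Barman [2] enumerates such averages and solves a convex program for each, and [3] contains recent extensions. Our contributions are the multilinear identity, the resulting depth guarantee, the comparison with earlier cuts, and the lower bounds. All results concern a single cut. We make no claim about the termination of a complete cutting plane algorithm.

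## 2. Canonical Representation and Equivalent Multilinear Program

Consider the maximization of a convex quadratic function over a non-empty bounded set $\{x\mid Ax=b,\ x\ge0\}$. Eliminating the basic variables of a feasible basis gives the canonical representation

$$\begin{aligned}\max\ & g(y)=\phi_o+d^ty+\tfrac12y^tDy\\ \text{s.t. }& y\in Y=\{y\in R^\ell\mid Fy\le f,\ y\ge0\},\end{aligned}\tag{2.1}$$

where $f\ge0$, $Y$ is bounded, and $D=(d_{ij})$ is symmetric and positive semi-definite. Put

$$q(w)=\tfrac12w^tDw,\qquad \psi(z,y)=\phi_o+\tfrac12d^t(z+y)+\tfrac12z^tDy .$$

The function $\psi$ is the bilinear objective of [8], normalized so that $\psi(y,y)=g(y)$. It satisfies

$$2\psi(z,y)=g(z)+g(y)-q(y-z).\tag{2.2}$$

**Definition 2.1.** For an integer $k\ge1$, let

$$\psi_k(z_1,\dots,z_k;y)=\frac{2}{k+1}\Big[\sum_{j=1}^k\psi(z_j,y)-\frac1k\sum_{1\le i<j\le k}\psi(z_i,z_j)\Big].$$

This function is affine in each of its $k+1$ arguments and symmetric in the first $k$. Also $\psi_1=\psi$.

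**Lemma 2.2.** *With $\bar z=(z_1+\dots+z_k)/k$,*

$$(k+1)\,\psi_k(z_1,\dots,z_k;y)=\frac1k\sum_{j=1}^kg(z_j)+k\,g(y)-k\,q(y-\bar z).\tag{2.3}$$

*Proof.* By (2.2),

$$2\sum_j\psi(z_j,y)=2k\,\psi(\bar z,y)=k\,[g(\bar z)+g(y)-q(y-\bar z)].$$

Expanding $g(\bar z)=\psi(\bar z,\bar z)$ in both arguments gives

$$\frac2k\sum_{i<j}\psi(z_i,z_j)=k\,g(\bar z)-\frac1k\sum_jg(z_j).$$

Subtract the second equation from the first. ∥

**Theorem 2.3.** *The maximum of $\psi_k$ over $Y^{k+1}$ equals the optimal value of (2.1), and every component of a maximizer is optimal for (2.1).*

*Proof.* Since $q\ge0$, (2.3) bounds $\psi_k$ above by an average of $g(z_1),\dots,g(z_k),g(y)$ with positive weights. It also gives $\psi_k(y,\dots,y;y)=g(y)$. Both assertions follow. ∥

In (2.3) the points $z_j$ have total weight only $1/(k+1)$. We can therefore move them far outside $Y$, provided that $y$ stays feasible.

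## 3. Cutting Plane of Order k at a Locally Maximum Vertex

Let $\phi_{max}\ge\phi_o$ be the best value known, let $\varepsilon>0$, and write $\gamma=\phi_{max}+\varepsilon$. Following [8], the vertex $y=0$ is *$\varepsilon$-locally maximum* if $d\le0$ and $g<\phi_o+\varepsilon$ at the adjacent vertices. From now on we assume $d\le0$. Our cuts do not need the second condition, but all our examples satisfy it.

For $\tau\in(0,\infty]^\ell$, with the convention $1/\infty=0$, define

$$H(\tau):\ \sum_iy_i/\tau_i\ge1,\qquad \Delta(\tau)=\Big\{y\ge0\ \Big|\ \sum_iy_i/\tau_i\le1\Big\}.$$

The cut $H(\tau)$ is *valid* if every $y\in Y$ with $g(y)>\gamma$ satisfies it. For $\Gamma>\phi_o$, let

$$\theta_i(\Gamma)=\sup\{\lambda\ge0\mid g(\lambda e_i)\le\Gamma\},\qquad I=\{i\mid d_{ii}>0\}.$$

For $i\in I$, the number $\theta_i(\Gamma)$ is positive, finite and strictly increasing in $\Gamma$. For $i\notin I$, we have $De_i=0$ and $\theta_i(\Gamma)=\infty$.

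Tuy's cut is $H(\theta(\gamma))$. Konno's cut [8, Theorem 3.2] is $H(\omega)$, where

$$\omega_i=\sup\{\lambda\ge0\mid \psi(\lambda e_i,y)\le\gamma\ \text{ for all }y\in Y\}.\tag{3.1}$$

The set in (3.1) is an interval containing 0, because $\psi(0,y)\le\phi_o$ on $Y$. Konno's iterative improvement recomputes (3.1) with $Y\setminus\Delta(\sigma)$ in place of $Y$, where $H(\sigma)$ is the previous cut.

**Definition 3.1.** Let $0<\tau_i<\infty$ for $i\in I$ and $\tau_i=\infty$ otherwise, and put $V(\tau)=\{0\}\cup\{\tau_ie_i\mid i\in I\}$. For each multiset $Z=\{z_1,\dots,z_k\}$ of points of $V(\tau)$, let $y(Z)$ be an optimal vertex of the linear program

$$\max\{(d+D\bar z)^ty\mid y\in Y\}.\tag{3.2}$$

We call these the *programs of order $k$*, and put

$$M_k(\tau)=\max_Z\psi_k(Z;y(Z)),\qquad L_k(\tau)=\max_Zg(y(Z)).$$

There are at most $\binom{\ell+k}{k}\le(\ell+1)^k$ such programs, all with the same constraints. The gradient of $\psi_k(Z;\cdot)$ is $\frac{k}{k+1}(d+D\bar z)$, so $y(Z)$ maximizes $\psi_k(Z;\cdot)$ over $Y$.

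**Theorem 3.2.** *If $g\le\Gamma$ on $V(\tau)$, then*

$$\max\{g(y)\mid y\in Y\cap\Delta(\tau)\}\ \le\ M_k(\tau)\ \le\ \frac{\Gamma+k\,L_k(\tau)}{k+1}.\tag{3.3}$$

*In particular, $H(\tau)$ is valid whenever $M_k(\tau)\le\gamma$.*

*Proof.* The second inequality follows from (2.3) and $q\ge0$.

For the first, take $y\in Y\cap\Delta(\tau)$ and let $y'$ be obtained by setting its coordinates outside $I$ to zero. Then $y'$ lies in the convex hull of $V(\tau)$. Moreover $D(y-y')=0$ and $d^t(y-y')\le0$. Hence $q(y-y')=0$ and $g(y')\ge g(y)$, and (2.3) gives

$$\psi_k(y',\dots,y';y)=\frac{g(y')+k\,g(y)}{k+1}\ge g(y).$$

Since $\psi_k$ is affine in each argument, the left side is a convex combination of the numbers $\psi_k(Z;y)$. Each of these is at most $M_k(\tau)$, because $y\in Y$. ∥

**Theorem 3.3.** *Let $D$ be positive semi-definite, $d\le0$, $k\ge1$ and $\beta<\gamma$. Put*

$$\tau=\theta\big(\gamma+k(\gamma-\beta)\big).$$

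*Then either one of the programs of order $k$ yields a vertex $y\in Y$ with $g(y)>\beta$, or $M_k(\tau)\le\gamma$ and $H(\tau)$ is valid.*

*In particular, for $\beta=\phi_{max}$, these programs either improve the incumbent or establish the valid cut*

$$H\big(\theta(\phi_{max}+(k+1)\varepsilon)\big).$$

*Proof.* If $L_k(\tau)\le\beta$, the right side of (3.3) is at most

$$\frac{\gamma+k(\gamma-\beta)+k\beta}{k+1}=\gamma.\qquad∥$$

The gain in level depends on neither the dimension nor the conditioning of $D$. We next convert it into a gain in length. Assuming $I\neq\emptyset$, let

$$\mu_i=\min_{\lambda\ge0}g(\lambda e_i)\quad(i\in I),\qquad \rho=\max_{i\in I}\frac{\gamma-\mu_i}{\varepsilon}.$$

**Corollary 3.4.** *Let $K>1$ and $k\ge4K(K-1)\rho$. The programs of order $k$ either improve the incumbent or establish a valid cut $H(\tau)$ with $\tau\ge K\theta(\gamma)$.*

*Proof.* For $i\in I$, since $d_i\le0$,

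$$\theta_i(\Gamma)=\sqrt{2/d_{ii}}\,\big(\sqrt{\phi_o-\mu_i}+\sqrt{\Gamma-\mu_i}\big).$$

Put $u=\sqrt{\phi_o-\mu_i}$ and $v=\sqrt{\gamma-\mu_i}$, so that $u\le v$. Then

$$\sqrt{\gamma+k\varepsilon-\mu_i}\ge v\sqrt{1+k/\rho}\ge(2K-1)v,$$

and $u+(2K-1)v\ge K(u+v)$. Thus $\theta(\gamma+k\varepsilon)\ge K\theta(\gamma)$, and Theorem 3.3 applies. ∥

Suppose, for instance, that $g\ge0$ on $R^\ell$, as for a squared distance, and that $\varepsilon=\eta\,\phi_{max}>0$. Then $\rho\le1+1/\eta$, so the required order depends only on $K$ and $\eta$.

We will now compare Theorem 3.3 with earlier cuts. Given a polyhedron described by affine inequalities $a_j(y)\ge0$, its *DNN bound* is the supremum of $E[g]$ over the linear functionals $E$ on polynomials of degree at most two that satisfy

$$E[1]=1,\quad E[a_j]\ge0,\quad E[a_ia_j]\ge0,\quad E[a^2]\ge0\ \text{ for every affine }a.\tag{3.4}$$

We say that $H(\tau)$ *passes the DNN test* if the DNN bound of $Y\cap\Delta(\tau)$ is at most $\gamma$. The cuts of [14] are validated by this bound. Those of [13] carry a dual certificate for it [13, Lemmas 1 and 2], so they also pass the test.

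The condition $M_1(\tau)\le\gamma$ is equivalent to $\tau\le\omega$. Theorem 3.3 with $k=1$ therefore shows that Konno's cut reaches the level $\phi_{max}+2\varepsilon$ unless a better incumbent is found. The DNN test reaches this level too, since the DNN bound is at most Konno's bilinear bound [14, Theorem 2]. Neither can guarantee more.

**Theorem 3.5.** *For every $\kappa>2$ there is an instance with $\ell=6$, $D$ positive definite and $\varepsilon>0$, in which $y=0$ is a nondegenerate globally optimal vertex and the following hold for $\tau^*=\theta(\phi_{max}+\kappa\varepsilon)$.*

*(i) Every intercept of Konno's cut is smaller than the corresponding intercept of $H(\tau^*)$. The same is true of every cut obtained by iterative improvement from Tuy's or Konno's cut.*

*(ii) No cut $H(\tau)$ with $\tau\ge\tau^*$ passes the DNN test, even after cuts $H(\sigma)$ with $\sigma\le\tau^*$ have been added to $Y$.*

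*Proof.* Choose $\alpha\in[3/4,1)$ with $(1+\alpha)/\kappa<\alpha$, and put $\varepsilon=(1-\alpha^2)/\kappa$. Then $\varepsilon<\alpha-\alpha^2$. Fix $\eta$ with $0<\eta<\alpha-\alpha^2-\varepsilon$.

Let $p_j=(\cos(j\pi/3),\sin(j\pi/3))^t$, with indices taken modulo 6, and let $P$ be the matrix with these six columns. With $u_j=p_j+p_{j+1}$, their convex hull is the hexagon $\{x\mid u_j^tx\le3/2\text{ for all }j\}$, and $\|u_j\|^2=3$. Write

$$s=\sum_jy_j,\qquad R(s)=\frac{\alpha(s+\alpha)}{1+\alpha},\qquad a_j(y)=\tfrac32R(s)-u_j^tPy,$$

and define

$$Y=\{y\ge0\mid s\le1,\ a_j(y)\ge0\text{ for all }j\},\qquad g(y)=\|Py\|^2-\alpha^2s+\eta(\|y\|^2-s).$$

Here $D$ is positive definite and $d<0$. The origin is nondegenerate because $R(0)>0$.

On $Y$ we have $\|y\|^2\le s$ and $\|Py\|\le\min\{s,R(s)\}$. If $s\le\alpha^2$, then $s\le\alpha\sqrt s$. If $\alpha^2\le s\le1$, then $R(s)\le\alpha\sqrt s$, since this inequality is equivalent to $(\sqrt s-\alpha)(\sqrt s-1)\le0$. Hence $g\le0$ on $Y$, and $\phi_{max}=0$. Also $g(e_j)=1-\alpha^2=\kappa\varepsilon$, so $\tau^*=(1,\dots,1)$.

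Let $W$ be the symmetric matrix with $W_{jj}=2\alpha-1$, $W_{j,j\pm1}=1-\alpha$, and zeros elsewhere. It is diagonally dominant because $\alpha\ge3/4$, and hence positive semi-definite. Its $j$th column $w^j$ is nonnegative and has coordinate sum 1. From $p_{j-1}+p_{j+1}=p_j$ we get $Pw^j=\alpha p_j$. Since $R(1)=\alpha$, it follows that $w^j\in Y$.

(i) We have

$$\psi(e_j,w^j)=\alpha-\alpha^2+\eta(W_{jj}-1)>\varepsilon .$$

So (3.1), computed over any set containing all the $w^j$, gives intercepts smaller than 1. Tuy's intercepts are also smaller than 1. If all $\sigma_i<1$, then every $w^j$ lies in $Y\setminus\Delta(\sigma)$. The assertion follows by induction.

(ii) Define $E[1]=1$, $E[y_j]=1/6$ and $E[y_iy_j]=W_{ij}/6$. For every affine function $a$,

$$E[(1-s)a]=0,\qquad E[y_ja]=a(w^j)/6 .\tag{3.5}$$

By the first equation, replacing $a$ by the linear form $a-a(0)(1-s)$ does not change $E[a^2]$. Thus $E[a^2]\ge0$, because $W$ is positive semi-definite. If $a\ge0$ on $Y$, the second equation gives $E[y_ja]\ge0$, and summing over $j$ gives $E[a]\ge0$.

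Among the products of constraints of $Y$, only the $a_ia_j$ remain. We have $E[Py]=0$ and

$$E[(Py)(Py)^t]=\frac\alpha6\sum_jp_jp_j^t,$$

which is $\alpha/2$ times the identity matrix. By (3.5) we may replace $R(s)$ by $\alpha$, and so

$$E[a_ia_j]=\tfrac94\alpha^2+\tfrac\alpha2u_i^tu_j\ge\tfrac94\alpha^2-\tfrac32\alpha\ge0 .$$

Finally, each of the additional constraint functions $1-\sum y_j/\tau_j$ and $\sum y_j/\sigma_j-1$ is a nonnegative combination of the $y_j$ plus a multiple of $1-s$. Hence (3.4) remains true when they are included. The DNN bound is therefore at least $E[g]\ge\alpha-\alpha^2-\eta>\varepsilon$. ∥

In this example no better incumbent exists, so Theorem 3.3 produces its cut for every $k$. If $2<\kappa<3$, the 28 programs of order two give intercepts greater than 1, and that one cut removes all of $Y$.

This is a comparison of guarantees. On a particular instance Konno's cut or a DNN cut may be deeper than ours, and the cuts can then be used together.

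## 4. Cut Generating Algorithm and Its Complexity

We will assume in this section that the data, including $\phi_{max}$ and $\varepsilon$, are rational, and denote the length of the input by $S$. The following algorithm uses one extra order so that it can work with rational intercepts and stop after few repetitions.

**Cut Generating Algorithm**

*Step 1.* Let $L=\phi_{max}$.

*Step 2.* Let $G=\gamma-L$. Choose $\tau$, rational on $I$, such that
$$\theta(\gamma+kG)\le\tau\le\theta\big(\gamma+(k+\tfrac12)G\big).$$

*Step 3.* Solve the programs of order $k+1$, and let $L'=\max\{L,L_{k+1}(\tau)\}$.

*Step 4.* If $L'\ge\gamma$, return a vertex of value $L'$ and stop.

*Step 5.* If $L'\le L+G/(2k+2)$, return $H(\tau)$ and the best point found, and stop. Otherwise let $L=L'$ and go to Step 2.

**Theorem 4.1.** *Let $D$ be positive semi-definite, $d\le0$ and $k\ge1$. In time $(\ell+1)^{k+1}(kS)^{O(1)}$, the algorithm returns either a vertex $y\in Y$ with $g(y)\ge\phi_{max}+\varepsilon$, or a valid cut $H(\tau)$ with*

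$$\tau\ge\theta\big(\gamma+k(\gamma-L')\big),$$

*where $L'<\gamma$ is the best value known on termination. This cut is strictly deeper than Tuy's cut $H(\theta(\gamma))$ on every edge where the latter has a finite intercept.*

*Proof.* If the algorithm stops in Step 5, then (3.3) gives

$$(k+2)M_{k+1}(\tau)\le\gamma+(k+\tfrac12)G+(k+1)\Big(\gamma-G+\frac{G}{2k+2}\Big)=(k+2)\gamma .$$

So the cut is valid. Its depth follows from $G\ge\gamma-L'>0$.

Each return to Step 2 multiplies $G$ by at most $1-1/(2k+2)$. The number $L$ is either $\phi_{max}$ or the value of $g$ at a vertex of $Y$. Hence $G$ is always a positive rational of length $S^{O(1)}$, and there are at most $kS^{O(1)}$ repetitions.

For $i\in I$, the endpoints of the interval allowed for $\tau_i$, and the slope of $g(\lambda e_i)$ on that interval, are at most $2^{(kS)^{O(1)}}$. The values at the endpoints differ by $G/2$, so the interval has length at least $2^{-(kS)^{O(1)}}$. Bisection thus finds $\tau_i$ in polynomial time. Step 3 solves at most $(\ell+1)^{k+1}$ linear programs of polynomial length. ∥

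We will next show that no method can be much faster. Consider the following problem.

**Problem CUT.** Given (2.1) at an $\varepsilon$-locally maximum vertex, the numbers $\phi_{max}$ and $\varepsilon$, and an integer $\kappa\ge2$, return either a point $y\in Y$ with $g(y)>\phi_{max}$ or a valid cut $H(\tau)$ with

$$\tau\ge\theta(\phi_{max}+\kappa\varepsilon).\tag{4.1}$$

Theorem 4.1 with $k=\kappa-1$ solves CUT in time $(\ell+1)^\kappa(\kappa S)^{O(1)}$.

Exact norm maximization is known to be W[1]-hard with the dimension as parameter [7]. Here we need a constant gap between the two cases of a reduction. We will create it by encoding assignments with locally decodable codes over a large alphabet. This idea comes from work on approximating cliques; see Lin, Ren, Sun and Wang [9] and the references there. No local testing will be needed.

A *constraint system* has $t\ge5$ variables with values in $\{1,\dots,\nu\}$, where $\nu\ge2$, and a list of forbidden triples of (variable, value) pairs. Repetitions within a triple are allowed. A *solution* is an assignment that does not contain all three pairs of any forbidden triple.

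An *encoding* consists of:

- a set $J$ of $n$ positions, an alphabet $\Sigma$, and a word $\mathrm{enc}(x)\in\Sigma^J$ for each assignment $x$;
- for each variable $v$, a partition $\mathcal P_v$ of $J$ into sets of a common size $r$;
- for each $U\in\mathcal P_v$, a map $\mathrm{dec}_{v,U}:\Sigma^U\to\{1,\dots,\nu\}$ such that

$$\mathrm{dec}_{v,U}(u)=x_v\ \text{ whenever $u$ agrees with $\mathrm{enc}(x)$ in more than $3r/4$ positions of $U$.}\tag{4.2}$$

**Lemma 4.2.** *There are encodings with the following parameters, whose partitions and decoding tables can be constructed in time $(tn|\Sigma|^r)^{O(1)}$:*

*(a) $n=2^t$, $r=2$ and $|\Sigma|\le2\nu$;*

*(b) $20h^2\le n\le40h^2$, $r=4h$ and $|\Sigma|\le10h\nu$, where $h=\lceil\sqrt t\,\rceil$.*

*Proof.* We use the Hadamard and Reed–Muller codes. For a prime $p$, let $\Sigma$ be the smallest vector space over $\mathbb F_p$ with at least $\nu$ elements, so that $|\Sigma|\le p\nu$. Identify the $\nu$ values with distinct elements of $\Sigma$. Whenever a rule below fails to give one of these values, the decoder returns the value 1.

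(a) Take $p=2$, $J=\mathbb F_2^t$ and $\mathrm{enc}(x)_j=\sum_vj_vx_v$. Let $\mathcal P_v$ consist of the pairs $\{j,j+e_v\}$, and decode by adding the two entries. The hypothesis of (4.2) means that both entries are correct, so their sum is $x_v$.

(b) Take a prime $p$ with $5h\le p\le10h$. Identify the variables with distinct points of the grid $\{0,\dots,h-1\}^2\subset\mathbb F_p^2$. Interpolate the assignment, extended by zero on unused grid points, by a polynomial with coefficients in $\Sigma$ and degree less than $h$ in each argument. Let $\mathrm{enc}(x)$ be its restriction to

$$J=\{h,\dots,5h-1\}\times\mathbb F_p .$$

The $p$ nonvertical lines through a grid point $v$ partition $J$ into sets of size $4h$. These form $\mathcal P_v$. On each line the interpolating polynomial has degree at most $2h-2$ in the first coordinate.

To decode $u$, search all polynomials of degree at most $2h-2$ for one that agrees with $u$ in more than $3h$ positions, and evaluate it at the first coordinate of $v$. Two such polynomials agree in more than $2h$ positions and therefore coincide. This proves (4.2). Exhaustive search gives the stated time bound. ∥

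Given a constraint system, one of these encodings, and a rational $\eta\in(0,1/72]$, we construct an instance of (2.1). Its $\ell=n|\Sigma|$ variables are $y_{j\sigma}$ for $j\in J$ and $\sigma\in\Sigma$. Write $s_j=\sum_\sigma y_{j\sigma}$. The polytope $Y$ is defined by

$$y\ge0,\qquad s_j\le1,\qquad s_j-s_{j'}\le\eta\qquad(j\ne j'\in J)\tag{4.3}$$

and by the inequalities

$$\sum_{i=1}^3\ \sum_{j\in U_i}y_{j,u_i(j)}\le\frac{11r}{4}.\tag{4.4}$$

There is one inequality (4.4) for each choice of variables $v_i$, sets $U_i\in\mathcal P_{v_i}$ and words $u_i\in\Sigma^{U_i}$, $i=1,2,3$, such that the three pairs $(v_i,\mathrm{dec}_{v_i,U_i}(u_i))$ form a forbidden triple. Finally, put

$$a=\frac{35}{36},\qquad g(y)=\|y\|^2-a\sum_js_j,\qquad\phi_{max}=0,\qquad\varepsilon=\Big(\frac1{36}-\eta\Big)n\ge\frac n{72}.$$

For fixed $\eta$, both the length of this instance and the time to construct it are $(tn|\Sigma|^r)^{O(1)}$.

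**Lemma 4.3.** *The instance has the following properties.*

*(i) $D$ is twice the identity matrix, the origin is a nondegenerate $\varepsilon$-locally maximum vertex, and $\rho\le2$.*

*(ii) If the system has a solution, no cut $H(\tau)$ with all $\tau_i>n$ is valid.*

*(iii) If the system has no solution, then $g\le0$ on $Y$.*

*(iv) For all $i$, we have $\theta_i(\Gamma)>\sqrt\Gamma$ for $\Gamma>0$, and $\omega_i\ge(1-3\eta)n$.*

*Proof.* (i) All constraints other than $y\ge0$ are strict at the origin, and $d<0$. By (4.3), an adjacent vertex has the form $\lambda e_i$ with $0<\lambda\le\eta$. Its value is $\lambda(\lambda-a)<0$. Moreover $\mu_i=-a^2/4>-1/4$, while $\varepsilon\ge1/4$ because $n\ge20$. Hence $\rho\le2$.

(ii) Let $x$ be a solution. Put $y_{j\sigma}=1$ if $\sigma=\mathrm{enc}(x)_j$, and $y_{j\sigma}=0$ otherwise. Then (4.3) holds. In any inequality (4.4), some $i$ has $\mathrm{dec}_{v_i,U_i}(u_i)\ne x_{v_i}$. By (4.2) the corresponding inner sum is at most $3r/4$, and the other two are at most $r$ each. Thus $y\in Y$. Its value is $n/36>\varepsilon$. Its coordinates sum to $n$, so it violates $H(\tau)$.

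(iii) Let $y\in Y$. For each $j$, let $u(j)$ be a letter maximizing $y_{j\sigma}$, and put $w_j=y_{j,u(j)}$ and $\bar w=\frac1n\sum_jw_j$. Since $\mathcal P_v$ is a partition, each variable $v$ has a set $U_v\in\mathcal P_v$ with $\sum_{j\in U_v}w_j\ge r\bar w$.

Assign to $v$ the value $\mathrm{dec}_{v,U_v}(u|_{U_v})$. This assignment contains a forbidden triple. The corresponding inequality (4.4) gives $3r\bar w\le11r/4$, that is, $\bar w\le11/12$. Now

$$g(y)\le\sum_js_j(w_j-a).$$

If every $s_j\le a$, then every $w_j\le a$ and $g(y)\le0$. Otherwise (4.3) gives $s_j>a-\eta\ge34/36$ for all $j$, and

$$g(y)\le n\Big(\frac{11}{12}-\frac{35}{36}\cdot\frac{34}{36}\Big)=-\frac{2n}{1296}<0 .$$

(iv) The first assertion follows from $\theta_i^2-a\theta_i=\Gamma$. For the second, let $i=(j,\sigma)$, $y\in Y$ and $\lambda=(1-3\eta)n$. We have $y_i\le s_j\le1$, $\sum_{j'}s_{j'}\ge n(s_j-\eta)$ and $\lambda\ge an/2$. Hence

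$$\begin{aligned}\psi(\lambda e_i,y)&=\lambda y_i-\frac{a\lambda}2-\frac a2\sum_{j'}s_{j'}\le\Big(\lambda-\frac{an}2\Big)s_j-\frac{a\lambda}2+\frac{an\eta}2\\&\le n\,(1-a-3\eta+2a\eta)\le\varepsilon .\qquad∥\end{aligned}$$

We will use the fact that deciding whether a graph has a clique of size $t$ is W[1]-complete with parameter $t$ [5]. Below, $T$ and $T'$ denote computable functions.

**Theorem 4.4.** *The following hold even for instances with $D$ twice the identity matrix, a nondegenerate vertex, $\phi_{max}=\phi_o$ and $\rho\le2$.*

*(i) If CUT can be solved in time $T(\kappa)S^{O(1)}$, then FPT = W[1].*

*(ii) If CUT can be solved in time $T(\kappa)\,\ell^{o(\kappa)}S^{O(1)}$, then cliques of size $t$ in graphs with $\nu$ vertices can be detected in time $T'(t)\,\nu^{o(t)}$.*

*(iii) If, for some $\delta\in(0,1)$, CUT can be solved in time $\ell^{O(\kappa^{1-\delta})}S^{O(1)}$ with $\kappa$ part of the input, then 3-SAT on $N$ variables can be solved in time $2^{O(N^{1-\delta/2}+N^{3/4})}$.*

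*All three statements remain true if (4.1) is replaced by $\tau\ge\sqrt\kappa\,\theta(\gamma)$.*

*Proof.* Take $\eta=1/72$ and $\kappa=72n$, so that $\kappa\varepsilon=n^2$. By Lemma 4.3(iv), either depth requirement forces all $\tau_i>n$. By parts (ii) and (iii) of that lemma, an algorithm for CUT must return a point if the system has a solution, and a cut if it has none. So it decides the system.

The clique problem is a constraint system whose $t$ variables take vertices as values. Two distinct variables are forbidden to take equal or nonadjacent values.

(i) With encoding (a), $\kappa=72\cdot2^t$, and the length and construction time are $(2^t\nu)^{O(1)}$. The clique problem would then be fixed-parameter tractable.

(ii) With encoding (b),

$$\kappa=\Theta(t),\qquad\ell\le t^{O(1)}\nu,\qquad S\le(t\nu)^{O(\sqrt t)},\tag{4.5}$$

and the construction time obeys the last bound as well. Substitution gives the assertion.

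(iii) Divide the Boolean variables into $t=\lceil\sqrt N\rceil$ groups of size at most $t$. Regard each group as one variable with $\nu=2^t$ values, and forbid the triples that falsify a clause. By (4.5), $\kappa=O(\sqrt N)$, $\log\ell=O(\sqrt N)$ and $\log S=O(N^{3/4})$. Substitution again gives the assertion. ∥

Suppose that 3-SAT has no algorithm with running time $O(2^{N^{1-\delta'}})$ for any $\delta'>0$. (See [10] for hypotheses of this kind. The exponential time hypothesis itself is not used.) Then, among algorithms whose remaining cost is a fixed polynomial in $S$, the exponent $O(k)$ in Theorem 4.1 cannot be replaced by $O(k^{1-\delta})$. Likewise, for $\rho\le2$, the exponent $O(K^2)$ in Corollary 3.4 cannot be replaced by $O(K^{2-\delta})$. These statements concern the exponent of $\ell$; the hard instances have many more constraints than variables.

Our last theorem explains why depth is measured against Tuy's cut, and why the gain in Theorem 4.1 involves $\gamma-L'$ rather than $\varepsilon$.

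**Theorem 4.5.** *Fix a rational $\delta>0$, and consider instances with $D$ positive definite at an $\varepsilon$-locally maximum vertex.*

*(i) Unless FPT = W[1], no polynomial algorithm always returns either $y\in Y$ with $g(y)>\phi_{max}$ or a valid cut with $\tau\ge(1+\delta)\omega$. This holds even when $\rho\le2$.*

*(ii) Unless P = NP, no polynomial algorithm always returns either $y\in Y$ with $g(y)\ge\phi_{max}+\varepsilon$ or a valid cut with $\tau\ge\theta(\phi_{max}+(1+\delta)\varepsilon)$.*

*Proof.* (i) Apply the construction to the clique problem, with encoding (a) and $\eta=\min\{1/72,\delta/4\}$. By Lemma 4.3(iv),

$$(1+\delta)\omega_i\ge(1+4\eta)(1-3\eta)n>n .$$

The argument of Theorem 4.4(i) now applies.

(ii) Take a 3-SAT formula with $N\ge3$ variables and three distinct variables in each clause. Introduce a coordinate $y_c\ge0$ for each literal $c$. Impose $y_v+y_{\bar v}\le1$ for each variable $v$, and $y_{\bar c_1}+y_{\bar c_2}+y_{\bar c_3}\le2$ for each clause $c_1\vee c_2\vee c_3$. With $C=\lceil1/\delta\rceil$, put

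$$g(y)=\|y\|^2+C\Big(\sum_cy_c\Big)^2,\qquad\phi_{max}=0,\qquad\varepsilon=CN^2+N-\tfrac12 .$$

The origin is $\varepsilon$-locally maximum, since $d=0$ and its neighbors have value $C+1<\varepsilon$. The required intercepts are at least

$$\sqrt{(1+\delta)\varepsilon/(C+1)}>N .$$

If the formula is satisfiable, the indicator vector of the true literals of a satisfying assignment is feasible. It has coordinate sum $N$ and value $CN^2+N>\varepsilon$. No cut of the required depth is then valid, so the algorithm returns a point.

If the formula is unsatisfiable, take any $y\in Y$. For each variable $v$, make true the literal with the larger coordinate, breaking ties arbitrarily, and call this coordinate $w_v$. Some clause is false, so three of the numbers $w_v$ sum to at most 2. Thus $\|y\|^2\le\sum_vw_v\le N-1$, and $g(y)\le CN^2+N-1<\varepsilon$. The algorithm must return a cut. It therefore decides 3-SAT. ∥
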